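# Sampling per Mode with Many Levels and Many Modes: Central Limit Theorem and Directed Polymer Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampling per mode algorithm estimates a rare event probability for a switching diffusion by multilevel splitting, with a prescribed number of particles in each visited mode. Krystul, Le Gland and Lezaud proved a central limit theorem (CLT) for a fixed model. We let the dynamics and the numbers of levels and of modes vary with the sample sizes, and we assume no mixing between modes. Our assumptions are an envelope condition on the probability of success and bounds on the *overlap*, a weighted count of the levels at which two independent trajectories are in the same mode.

If the overlap vanishes uniformly, the Gaussian approximation persists; this contains their theorem. Suppose instead that the overlap is small on each of boundedly many blocks of levels, and that a Doeblin condition within each mode and a logarithmic size condition hold. Then the estimate is close in L² to the partition function of a Gaussian directed polymer on the modes. In both cases, if the variance is non-degenerate, we obtain necessary and sufficient conditions for the Gaussian and the lognormal limit with the classical variance parameter. In an example with modes on a cycle, we find the exact range of the CLT and a limit given by the stochastic heat equation.

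**Keywords:** rare event simulation, switching diffusion, multilevel splitting, stratification, central limit theorem, directed polymer.

## 1 Introduction

Multilevel splitting reaches a rare set through nested intermediate regions, and replicates the trajectories that enter each of them. For a switching diffusion, ordinary resampling may remove all the particles from an unlikely mode, even when this mode accounts for most of the rare event. The sampling per mode algorithm of Krystul [11] therefore resamples each mode separately. It is a weighted ensemble method [9, 2] whose bins are the modes.

Krystul, Le Gland and Lezaud [12, Theorem 3.7] proved that the estimate is asymptotically Gaussian when the model is fixed and each mode receives a fixed proportion of the particles. A recent CLT for weighted ensemble [13] allows random allocations, but also has a fixed horizon and positive limiting proportions. In applications, however, the number n of levels grows with the rarity of the event, the number M of modes may be large, and some switches are rare.

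For a single population, Bérard, Del Moral and Doucet [3] obtained a lognormal limit when the number of particles is proportional to n, assuming uniform mixing and potentials bounded above and below. Heine and Whiteley [8] expressed the asymptotic variance of a distributed particle filter through collisions of two Markov chains. Such collisions also govern directed polymers [1, 4] and other linear random flows [7]. Those results do not apply directly here, since resampling within a mode is nonlinear and the modes have no lattice structure.

Our main result, Theorem 3.5, compares the estimate with a directed polymer. The path of the polymer is the sequence of modes of a trajectory conditioned on the rare event, and each pair (level, mode) carries an independent Gaussian variable. The theorem requires the envelope condition (H0) of Section 2.3, and one of two further assumptions. The first, (H1), is that the overlap vanishes uniformly. The second, (H2), allows relative errors of order one. It consists of a blockwise bound on the overlap, a Doeblin condition within each mode, and a logarithmic size condition. Neither requires mixing between modes or a lower bound on their probabilities.

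Theorem 3.6 deduces the Gaussian approximation under (H1), which contains the CLT of [12]. For a non-degenerate variance, it also shows that the first two moments of the overlap decide whether the Gaussian or the lognormal limit holds with the variance of [12].

Several tools are borrowed. The martingale decomposition is that of [6, 12, 2], and the expansion of second moments over coalescences is in the spirit of [5, 8]. We also use Khas'minskii's argument for summing such expansions, Nummelin's splitting [14], and Gaussian hypercontractivity [10]. The main work is to show that the position of a particle within its mode is forgotten, although the mode itself need not be.

Section 2 describes the model, the algorithm and the assumptions. Section 3 proves the limit theorems and treats an example. Section 4 lists what remains open.

## 2 Multilevel Feynman–Kac model

### 2.1 Formulation

Let $(X_t,\theta_t)$ be a strong Markov switching diffusion in $\mathbb R^d\times\{1,\dots,M\}$. Let $0=T_0\le\dots\le T_n$ be its entrance times into nested closed regions $D_0\supset\dots\supset D_n$. Let $T$ be a deterministic time, a hitting time, or an independent exponential time. We want to estimate $p=\mathbb P(T_n\le T)>0$.

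The entrance states $(T_k,X_{T_k},\theta_{T_k})$ form a Markov chain on standard Borel spaces $S_0,\dots,S_n$, sent to a cemetery $\partial$ when $T_k>T$. In a time-homogeneous problem the time coordinate can be dropped. Only this chain is used below.

Let $S$ be the disjoint union of the $S_k$, let $\gamma_0$ be the initial law, and let $K$ be the sub-Markov transition kernel on $S$, with $K=0$ on $S_n$. Functions vanish at $\partial$, and $\delta_\partial=0$. Put
$$G=\sum_{r\ge0}K^r,\qquad \gamma=\gamma_0G,\qquad h=G1_{S_n}.$$
Thus $h(z)$ is the probability of success from $z$, and $p=\gamma_0(h)$.

The chain conditioned on success is denoted by $Y$. Its kernel, Green kernel and occupation measure are
$$P(z,dy)=\frac{K(z,dy)h(y)}{h(z)},\qquad U=\sum_{r\ge0}P^r,\qquad \pi=\frac{h\gamma}{p}.$$
We write $\pi_k$ for the law of $Y_k$.

A *cell* $a$ is the set of states with a given level $k(a)<n$ and a given mode. The restriction of a measure $\nu$ to $a$ is $\nu|_a$. Unless stated otherwise, sums and extrema run over the cells with $\gamma(a)>0$. For these cells put
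$$\rho_a=\frac{\gamma|_a}{\gamma(a)},\qquad \eta_a=\rho_aK,\qquad \bar h_a=\rho_a(h)=\eta_a(h),\qquad v_a=\frac{\operatorname{var}(h,\eta_a)}{\bar h_a^2}.$$
Here $\eta_a$ is completed to a probability by an atom at $\partial$, and $v_a=0$ if $\bar h_a=0$.

### 2.2 Interacting particle system approximation

Fix an integer $N_a\ge1$ for each cell. The algorithm builds measures $\Gamma_k$ on $S_k$, starting from $\Gamma_0=\gamma_0$. For a cell $a$ of level $k$ with weight $W_a=\Gamma_k(a)>0$, put
$$\hat\rho_a=\Gamma_k|_a/W_a,\qquad \Phi_a=\hat\rho_aK .$$
Selection within the mode, followed by mutation, produces $N_a$ particles $\xi_{a,i}$ with law $\Phi_a$, again completed at $\partial$. Given the past, all these particles are independent. Then
$$\Gamma_{k+1}=\sum_{k(a)=k}\frac{W_a}{N_a}\sum_{i=1}^{N_a}\delta_{\xi_{a,i}}.$$

Put $\Gamma=\sum_k\Gamma_k$. By induction $\mathbb E\Gamma=\gamma$, so cells with $\gamma(a)=0$ are almost surely empty. The estimate of $p$ is $\Gamma_n(1)$, which is zero in case of extinction. We study
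$$Z=\Gamma_n(1)/p .$$

### 2.3 Polymer, overlap and assumptions

Put $\beta_a=v_a/N_a$, and let $(g_a)$ be independent standard Gaussian variables. The partition function of the polymer is
$$\mathcal Z=\mathbb E_Y\exp\Big(\sum_a1_{\{Y\text{ visits }a\}}\big(\sqrt{\beta_a}\,g_a-\beta_a/2\big)\Big),$$
where only $Y$ is integrated. With $Y'$ an independent copy of $Y$, the overlap and its mean are
$$A=\sum_a\beta_a1_{\{Y\text{ and }Y'\text{ visit }a\}},\qquad \sigma^2=\mathbb EA=\sum_a\pi(a)^2\beta_a .$$
A Gaussian integration gives $\mathbb E\mathcal Z^2=\mathbb Ee^A$.

From now on we consider a sequence of models and allocations, and omit its index. Everything may depend on this index, except $C_0$, $\alpha$ and $J(\cdot)$ below.

**(H0)** There is a function $H>0$ on $S$, equal to a constant $H_a$ on each cell and to 1 on $S_n$, such that
$$h\le H,\qquad KH\le C_0H,\qquad H_a\le C_0\bar h_a\ \text{ whenever }\bar h_a>0 .$$

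Define the *effective number of particles* $m_a$ by
$$c_a=1\vee\sup_{z\in a}\Big(\frac{K(H^3)(z)}{H_a^3}\Big)^{1/2},\qquad m_a=\frac{N_a}{c_a},\qquad m_{\inf}=\min_am_a .$$
For instance, if $H=h$ and success from $a$ requires a transition of probability $\varepsilon$ into one given cell, then $m_a=\varepsilon N_a$. By the Cauchy–Schwarz inequality,
$$K(H^2)\le \sqrt{C_0}\,c_aH_a^2\quad\text{and}\quad K(H^3)\le c_a^2H_a^3\qquad\text{on }a.\tag{2.1}$$

For a finite signed measure $\nu$ and an interval $I$ of levels, put
$$\|\nu\|_I^2=\sum_{k(a)\in I}\frac{H_a^2\,|\nu G|(a)^2}{m_a},\qquad \kappa(I)=\sup_{y\in S}\frac{\|\delta_y\|_I^2}{H(y)^2}.$$
We omit $I$ when it is $\{0,\dots,n-1\}$, and we set $s=\|\gamma_0\|/p$. When $H=h$, $\kappa(I)$ is the largest expected number of meetings in $I$ of two conditioned chains with a common start, a meeting in $a$ being counted with weight $1/m_a$. The triangle inequality gives
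$$\|\nu\|_I\le\sqrt{\kappa(I)}\;|\nu|(H).\tag{2.2}$$

Besides (H0), we assume one of the following.

**(H1)** $\kappa\to0$.

**(H2)** The next three conditions hold.

- **(a)** For every $\varepsilon>0$ there is $J(\varepsilon)$ such that, for all large indices, $\{0,\dots,n-1\}$ can be partitioned into at most $J(\varepsilon)$ intervals $I$ with $\kappa(I)\le\varepsilon$.
- **(b)** There is $\alpha\in(0,1)$ such that every cell $a$ has a measure $\zeta_a$ with $K(z,\cdot)\ge\zeta_a$ for all $z\in a$, and $\zeta_a(h)\ge\alpha H_a$.
- **(c)** $\log(2nM)=o(s^2m_{\inf})$.

Condition (H2b) only compares starting points in the same mode, and is meant for time-homogeneous problems. In such a problem, if $d=1$, the regions are half-lines and $X_0$ is deterministic, then the cells are points. If moreover $h>0$, then (H0) and (H2b) hold with $H=h$, whatever the coefficients and the switching rates.

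Below, $C$ denotes a constant independent of the index, and inequalities hold for all large indices. Note that (H1) implies (H2a). In turn, (H2a) implies that $\kappa\le C$, and also that $m_{\inf}\to\infty$, since $\kappa(\{k(a)\})\ge1/m_a$. From (H0) and (2.1) we get $\beta_a\le C/m_a$ and $\sigma\le Cs$.

## 3 Asymptotic behavior

### 3.1 Law of large numbers

This subsection uses only (H0) and (H2a). Put
$$\Delta_a=W_a\Big(\frac1{N_a}\sum_i\delta_{\xi_{a,i}}-\Phi_a\Big).$$
Then $\Gamma=\gamma_0+\Gamma K+\sum_a\Delta_a$, and hence $\Gamma=\gamma+\sum_a\Delta_aG$. The terms of the last sum are centered and orthogonal. So, for bounded $f$ and $f'$,
$$\operatorname{cov}(\Gamma(f),\Gamma(f'))=\sum_a\frac1{N_a}\mathbb E\big[W_a^2\big(\Phi_a(Gf\,Gf')-\Phi_a(Gf)\Phi_a(Gf')\big)\big].$$

For a positive measure $\nu$, let $\langle\nu\rangle=\sum_a\nu(a)\,\nu|_aK/N_a$. Define
$$\mu=\mathbb E\langle\Gamma\rangle=\sum_a\frac{\mathbb E[W_a^2\Phi_a]}{N_a},\qquad Q(y,\cdot)=\langle G(y,\cdot)\rangle .$$
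The covariance formula is an identity between measures on $S\times S$. Dropping its negative term gives
$$\operatorname{var}\Gamma(f)\le\mu\big((Gf)^2\big),\qquad \mathbb E[\Gamma\otimes\Gamma]\le\gamma\otimes\gamma+\int\mu(dy)\,G(y,\cdot)\otimes G(y,\cdot).\tag{3.1}$$

Errors will be averaged over the cells as follows. For nonnegative random variables $V=(V_a)$, put
$$\mathbf M(V)=\frac1{p^2s^2}\sum_a\frac{H_a^2}{m_a}\,\mathbb E[W_a^2V_a],$$
where empty cells contribute zero.

**Proposition 3.1.** *Under (H0) and (H2a),*
$$\mu\le\sum_{r\ge0}\langle\gamma\rangle Q^r,\qquad Q^r(H^2)\le C2^{-r}H^2,\qquad \langle\gamma\rangle(H^2)\le Cp^2s^2.\tag{3.2}$$
*Consequently $\mu(H^2)\le Cp^2s^2$, $\ \mathbf M(1)\le C$ and $\mathbb E(Z-1)^2\le Cs^2$.*

*Proof.* By (3.1), $\mu\le\langle\gamma\rangle+\mu Q$. Since $Q$ increases the level, it is nilpotent, and the first bound follows.

Take the partition given by (H2a), with $J=J(\varepsilon)$. Write $Q=\sum_IQ_I$ according to the level of the cell in the sum defining $\langle\cdot\rangle$. By (2.1), $Q_I(H^2)\le\sqrt{C_0}\,\varepsilon H^2$. Moreover $Q_IQ_{I'}=0$ when $I'$ precedes $I$. There are at most $2^{r+J}$ nondecreasing sequences of $r$ intervals, so
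$$Q^r(H^2)\le2^{r+J}(\sqrt{C_0}\,\varepsilon)^rH^2 .$$
The choice $\varepsilon=1/(4\sqrt{C_0})$ gives the second bound. The third follows from (2.1).

Summing over $r$ bounds $\mu(H^2)$. Finally, (3.1) gives $\mathbf M(1)\le1+\kappa\mu(H^2)/(ps)^2$ and $\operatorname{var}Z\le\mu(h^2)/p^2$. ∎

In particular $\mathbf M(\sqrt V)\le C\,\mathbf M(V)^{1/2}$.

We need a similar estimate for polymers. Let $(\omega_a)$ be independent centered variables, with $\omega_a=0$ if $\gamma(a)=0$. Define a random function $F$ by backward induction:
$$F=1\ \text{ on }S_n,\qquad F=(1+\omega_a)KF\ \text{ on }a.\tag{3.3}$$

**Lemma 3.2.** *Assume (H0), (H2a), and $\operatorname{var}\omega_a\le\lambda/m_a$ for a constant $\lambda$. Then $\mathbb EF(y)^2\le C_\lambda H(y)^2$ for all $y$. For every finite signed measure $\nu$,*
$$\mathbb E\nu(F)=\nu(h),\qquad \operatorname{var}\nu(F)\le C_\lambda\|\nu\|^2 .$$

*Proof.* Solving (3.3) with the kernel $G$ gives
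$$\nu(F)=\nu(h)+\sum_a\omega_a\,(\nu G)(1_aKF).\tag{3.4}$$
On $a$, the function $KF$ depends only on variables of higher levels. The terms of the sum are therefore centered and orthogonal.

Let $I_1<\dots<I_J$ be the intervals given by (H2a) for $\varepsilon=1/(2\lambda C_0^2)$. Let $B_i<\infty$ be the supremum of $\mathbb EF^2/H^2$ over all levels from $\min I_i$ to $n$, and let $B_{J+1}=1$. For $k(a)\in I_i$, Minkowski's inequality and $KH\le C_0H$ give
$$\mathbb E\big[(\nu G)(1_aKF)^2\big]\le C_0^2B_iH_a^2\,|\nu G|(a)^2 .$$
Taking $\nu=\delta_y$, we obtain $B_i\le1+B_i/2+\lambda C_0^2\kappa B_{i+1}$. Hence $B_1\le C_\lambda$, and the same display then bounds $\operatorname{var}\nu(F)$. ∎

### 3.2 Loss of memory within a mode

Under (H2) we have $\alpha H\le h\le H$ everywhere, so $s\le\sqrt\kappa/\alpha\le C$. On a cell $a$ we can also write
$$P(z,\cdot)=\alpha\zeta_a^*+(1-\alpha)P'(z,\cdot),\qquad \zeta_a^*=h\zeta_a/\zeta_a(h),\tag{3.5}$$
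with $P'$ a Markov kernel. We realize each step of $Y$ by an independent coin. With probability $\alpha$ the chain *regenerates*, which means that its next state is drawn from $\zeta_a^*$.

The weights $W_a$ need not be close to their means. The first lemma shows that the distributions within the cells are nevertheless accurate on average.

**Lemma 3.3.** *Assume (H0), and either (H1) or (H2). Then*
$$\sup_{0\le f\le1}\mathbf M\big(|\hat\rho_a(f)-\rho_a(f)|^2\big)\to0 .$$

*Proof.* Put $f_a=1_a(f-\rho_a(f))$, so that $\gamma(f_a)=0$. By (3.1), the quantity to be bounded is at most $\mu(\Xi)/(ps)^2$, where
$$\Xi=\sum_a\frac{H_a^2(Gf_a)^2}{m_a}\le\kappa H^2 .$$
Under (H1), Proposition 3.1 concludes the proof. Assume (H2).

*Step 1: an entropy bound.* For a finite positive measure $\nu$, put
$$\Psi(\nu)=\sum_a\frac{\big|\,\nu|_a-\nu(a)\pi(\cdot\mid a)\,\big|(S)^2}{\nu(a)},\qquad\text{with }0/0=0.$$
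This functional is convex and homogeneous of degree one, hence subadditive. Also $\Psi(\nu)\le4\nu(S)$.

The function $H_af_a/h$ is bounded by $1/\alpha$ and has zero integral under $\pi$. Since $H_aGf_a=h\,U(H_af_a/h)$ and $U(y,a)\le1$, we get
$$\Xi(y)\le Ch(y)^2\,\Psi(U(y,\cdot))/m_{\inf}.\tag{3.6}$$

Write $\operatorname{Ent}$ for relative entropy, and let $\iota$ be a probability on $S_k$ with $\operatorname{Ent}(\iota\mid\pi_k)<\infty$. The first kernel in (3.5) depends only on the mode. Convexity, the data processing inequality and the chain rule therefore give
$$\operatorname{Ent}(\iota P\mid\pi_{k+1})\le\operatorname{Ent}(\iota\mid\pi_k)-\alpha\sum_{k(a)=k}\iota(a)\operatorname{Ent}\big(\iota(\cdot\mid a)\,\big|\,\pi(\cdot\mid a)\big).$$
For a cell $b$ we have $\pi_{k(b)+1}\ge\alpha\pi(b)\zeta_b^*$. Start from $\zeta_b^*$, sum the last display over the levels, and apply Pinsker's inequality. This yields
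$$\Psi(\zeta_b^*U)\le\min\Big(4n,\ \frac2\alpha\log\frac1{\alpha\pi(b)}\Big).$$

Let $q_y(b)$ be the probability that the chain started at $y$ first regenerates in $b$. With $b$ running over all cells,
$$U(y,\cdot)=\sum_{r\ge0}(1-\alpha)^rP'^r(y,\cdot)+\sum_bq_y(b)\,\zeta_b^*U .$$
Here $\sum_bq_y(b)\le1$ and $q_y(b)\le U(y,b)$.

Let $t=(m_{\inf}\log(2nM))^{1/2}$, and let $L$ be the union of the cells with $\pi(b)<e^{-t}$. Subadditivity gives $\Psi(U(y,\cdot))\le C(1+t)+4nU(y,L)$. Combining this with (3.6) and $\Xi\le Ch^2$, we obtain
$$\Xi\le Ch^2\Big(\frac{1+t}{m_{\inf}}+\varphi_0\Big),\qquad \varphi_0=1\wedge nU1_L .$$
This bound does not depend on $f$. By (H2c) and $s\le C$, we have $\log(2nM)=o(m_{\inf})$, hence $t=o(m_{\inf})$. It remains to prove that $\mu(h^2\varphi_0)=o(p^2s^2)$.

*Step 2: the light cells.* Put $\Theta=2nMm_{\inf}$. Call a sequence of functions $0\le\varphi\le1$ *negligible* if $\pi(\varphi)=o(\Theta^{-q})$ for every $q$. We have
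$$\pi(L)\le nMe^{-t},\qquad t/\log\Theta\to\infty,\qquad \pi P\le\pi,\qquad \pi U\le(n+1)\pi,\qquad \pi(S)=n+1 .$$
Hence $\varphi_0$ is negligible. Moreover, if $\varphi$ is negligible, so are $\sqrt{P\varphi}$ and $1\wedge U\sqrt{P\varphi}$.

By (2.1) and the Cauchy–Schwarz inequality, $K(h^2\varphi)\le Cc_ah^2\sqrt{P\varphi}$ on $a$. Also $m_a\ge1$, $\ H_aG(y,a)\le h(y)/\alpha$ and $H_a\gamma(a)\le p/\alpha$. Together with $Q(h^2)\le Ch^2$, these bounds give
$$Q(h^2\varphi)\le Ch^2\big(1\wedge U\sqrt{P\varphi}\big),\qquad \langle\gamma\rangle(h^2\varphi)\le Cp^2\pi\big(\sqrt{P\varphi}\big).$$
By induction, $\langle\gamma\rangle Q^r(h^2\varphi_0)=o(p^2/\Theta)$ for each fixed $r$. This is $o(p^2s^2)$ by (H2c). By (3.2) the same term is at most $C2^{-r}p^2s^2$, and summation over $r$ completes the proof. ∎

The second lemma shows that two particles issued from the same cell usually have almost the same future. Under (H2), put
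$$d(y,y')=\Big\|\frac{\delta_y}{h(y)}-\frac{\delta_{y'}}{h(y')}\Big\|,\qquad \Phi_a^*=\frac{h\Phi_a}{\Phi_a(h)} .$$
By (2.2), $d\le C$.

**Lemma 3.4.** *Under (H0) and (H2), $\ \mathbf M\big((\Phi_a^*\otimes\Phi_a^*)(d)\big)\to0$.*

*Proof.* Let $Y,Y'$ be independent chains with kernel $P$, both started from a probability $\iota$ carried by one level. Put
$$\Lambda(\iota)=\mathbb E\sum_a\frac1{m_a}1_{\{Y\text{ and }Y'\text{ visit }a\}}\,d(Y_{k(a)+1},Y'_{k(a)+1}).$$
Let $\Lambda_0(\iota)$ be the same expression with $d$ replaced by 1. Then $\Lambda_0(\pi_0)\le s^2$ and $\Lambda_0(\delta_y)\le C$.

Since $\Phi_a(h)\ge\alpha H_a$, we have
$$W_a^2H_a^2\,(\Phi_a^*\otimes\Phi_a^*)(d)\le\alpha^{-2}\iint_{a\times a}\Gamma(dz)\Gamma(dz')\,h(z)h(z')\,(P\otimes P)d(z,z').$$
The second inequality of (3.1) therefore gives
$$\mathbf M\big((\Phi_a^*\otimes\Phi_a^*)(d)\big)\le\frac C{p^2s^2}\Big(p^2\Lambda(\pi_0)+\int\mu(dy)h(y)^2\Lambda(\delta_y)\Big).\tag{3.7}$$

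Fix $\varepsilon>0$ and take the partition of (H2a). The constants $C$ below do not depend on $\varepsilon$. Let $I$ be one of the intervals, and let $l=1+\max I$. For $k\in I$ and $y,y'\in S_{k+1}$, apply (2.2) separately to the levels in $I$ and to those from $l$ on. This gives
$$d(y,y')\le C\sqrt\varepsilon+C\,\big|P^{l-k-1}(y,\cdot)-P^{l-k-1}(y',\cdot)\big|(S).$$

Say that the chains *meet* when they are in the same cell, and call a meeting *successful* if both regenerate there. After the first successful meeting, they have the same conditional law. The last total variation is thus at most twice the probability, starting from $(y,y')$, of no successful meeting at the levels $k+1,\dots,l-1$.

Let $\ell_I$ be the number of meetings in $I$ that are followed by no successful meeting at a later level of $I$. Given the past, a meeting is successful with probability $\alpha^2$. If $\ell_I>r$, then some $r$ consecutive meetings are all unsuccessful. Hence $\mathbb P(\ell_I>r)\le n(1-\alpha^2)^r$, and $\mathbb E\ell_I\le C\log(2n)$. By the Markov property,
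$$\Lambda(\iota)\le C\sqrt\varepsilon\,\Lambda_0(\iota)+CJ(\varepsilon)\frac{\log(2n)}{m_{\inf}} .$$
By Proposition 3.1, (H2c) and $s\le C$, the upper limit of (3.7) is at most $C\sqrt\varepsilon$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

### 3.3 Polymer approximation

Assume (H0), and either (H1) or (H2). We build the Gaussian variables from the particles, reduce the global error to a sum of local errors, and bound these by the two preceding lemmas.

**The coupling.** We proceed level by level. The *past* now includes the auxiliary variables of the earlier levels.

Let $a$ be an occupied cell with $\bar h_a>0$. Given the past, attach to each $\xi_{a,i}$ a variable $\chi_{a,i}$ distributed as $h$ under $\eta_a$, using the quantile coupling with $h(\xi_{a,i})$. The pairs are taken conditionally independent. Put $x_{a,i}=\chi_{a,i}/\bar h_a$. In an empty cell, draw variables $x_{a,i}$ with the same law, independently of everything else. If $\bar h_a=0$, put $x_{a,i}=1$.

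By (H0) and (2.1),
$$\mathbb Ex_{a,i}=1,\qquad \mathbb Ex_{a,i}^2\le Cc_a,\qquad \mathbb Ex_{a,i}^3\le Cc_a^2 .$$
Put $\omega_a^\circ=N_a^{-1}\sum_i(x_{a,i}-1)$. Then $\sqrt{m_a}\,\omega_a^\circ$ is a sum of independent centered variables. Its variance is $m_a\beta_a\le C$, and the third absolute moments of its terms add up to at most $Cm_a^{-1/2}$.

Along any sequence of cells for which $m_a\beta_a$ converges, Lyapunov's theorem gives convergence in law, and the second moments also converge. Hence the quadratic Wasserstein distance from $\sqrt{m_a}\,\omega_a^\circ$ to $\mathcal N(0,m_a\beta_a)$ tends to zero, uniformly in $a$. Using $\omega_a^\circ$ and fresh randomness, choose a standard Gaussian $g_a$ such that $\sqrt{m_a\beta_a}\,g_a$ realizes this distance. Put
$$\omega_a=\exp\big(\sqrt{\beta_a}\,g_a-\beta_a/2\big)-1 .$$
Since $\mathbb E(\omega_a-\sqrt{\beta_a}g_a)^2=e^{\beta_a}-1-\beta_a\le C/m_a^2$, we have
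$$\max_am_a\,\mathbb E(\omega_a^\circ-\omega_a)^2\to0.\tag{3.8}$$
The pair $(\omega_a^\circ,g_a)$ is independent of the past and of the other cells of its level. The $g_a$ are therefore independent, and we use them to define $\mathcal Z$.

**Reduction to local errors.** Define
$$\tilde\Gamma_0=\gamma_0,\qquad \tilde\Gamma_{k+1}=\sum_{k(a)=k}(1+\omega_a)\,\tilde\Gamma_k|_aK,$$
so that $\tilde\Gamma_n(1)=p\mathcal Z$. The difference $\mathcal E_k=\Gamma_k-\tilde\Gamma_k$ satisfies
$$\mathcal E_{k+1}=\mathcal E_kK+\sum_{k(a)=k}\big(R_a+\omega_a\,\mathcal E_k|_aK\big),\qquad R_a=\Delta_a-\omega_aW_a\Phi_a .$$
Given the past, the terms of the sum are independent and centered.

We test this recursion against a second polymer, with twice the noise variance. Let $F'$ be defined by (3.3) from $\sqrt2$ times a copy of $(\omega_a)$ that is independent of everything above. Put $r_k=\mathbb E[\mathcal E_k(F')^2]$. By (3.3),
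$$r_k=\mathbb E(\mathcal E_kKF')^2+2\sum_{k(a)=k}\operatorname{var}(\omega_a)\,\mathbb E(\mathcal E_k|_aKF')^2 .$$
By the recursion and $(u+v)^2\le2u^2+2v^2$,
$$r_{k+1}=\mathbb E(\mathcal E_kKF')^2+\sum_{k(a)=k}\mathbb E\big(R_a(F')+\omega_a\mathcal E_k|_aKF'\big)^2\le r_k+2\sum_{k(a)=k}\mathbb ER_a(F')^2 .$$
Since $r_0=0$ and $F'=1$ on $S_n$, it follows that
$$p^2\,\mathbb E(Z-\mathcal Z)^2\le2\sum_a\mathbb ER_a(F')^2 .$$

Now write
$$R_a=\frac{W_a}{N_a}\sum_i\nu_{a,i}+(\omega_a^\circ-\omega_a)W_a\Phi_a,\qquad \nu_{a,i}=\delta_{\xi_{a,i}}-x_{a,i}\Phi_a .$$
Given the past, the measures $\nu_{a,i}$ are i.i.d. and centered. We drop the index $i$. Lemma 3.2 applied to $F'$, together with (3.8) and $\mathbf M(1)\le C$, gives
$$\frac{\mathbb E(Z-\mathcal Z)^2}{s^2}\le C\,\mathbf M(V)+C\,\mathbf M(V')+o(1),\qquad V_a=\frac{\nu_a(h)^2}{c_aH_a^2},\quad V_a'=\frac{\|\nu_a\|^2}{c_aH_a^2}.\tag{3.9}$$

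**The term $V$.** If $\bar h_a=0$, then $\mathbb E[W_a\Phi_a(h)]=0$, so $W_a\nu_a(h)=0$ almost surely. Otherwise,
$$\nu_a(h)=\big(h(\xi_a)-\chi_a\big)+x_aH_a\,(\rho_a-\hat\rho_a)(h/H).$$
For the quantile coupling of two nonnegative variables,
$$\mathbb E\big[(h(\xi_a)-\chi_a)^2\mid\text{past}\big]\le\mathbb E\big[|h(\xi_a)^2-\chi_a^2|\mid\text{past}\big]=\int_0^\infty2t\,|(\Phi_a-\eta_a)(h>t)|\,dt .$$
Substitute $t=uc_aH_a$, and put $f_u(z)=uc_aK(z,\{h>uc_aH_a\})$ for $z\in a$. We obtain
$$\mathbb E[V_a\mid\text{past}]\le C\int_0^\infty|(\hat\rho_a-\rho_a)(f_u)|\,du+C\,|(\hat\rho_a-\rho_a)(h/H)|^2 .$$
Markov's inequality, with the first and the third moment, gives $0\le f_u\le1\wedge u^{-2}$. Hence $\mathbf M(V)\to0$ by Lemma 3.3.

**The term $V'$.** Under (H1), (2.2) gives $\|\nu_a\|\le\sqrt\kappa\,(H(\xi_a)+C_0x_aH_a)$. So $\mathbf M(V')\le C\kappa\to0$.

Under (H2), write
$$\nu_a=\Big[\delta_{\xi_a}-h(\xi_a)\frac{\Phi_a}{\Phi_a(h)}\Big]+\nu_a(h)\frac{\Phi_a}{\Phi_a(h)} .$$
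By (2.2), the last term has seminorm at most $C|\nu_a(h)|$. The bracket has seminorm at most $h(\xi_a)\bar d(\xi_a)$, where $\bar d(y)=\int\Phi_a^*(dy')\,d(y,y')\le C$. By (2.1),
$$\Phi_a(h^2\bar d^{\,2})\le\Phi_a(h^3)^{1/2}\,\Phi_a(h\bar d^{\,4})^{1/2}\le Cc_aH_a^2\,\big((\Phi_a^*\otimes\Phi_a^*)(d)\big)^{1/2}.$$
Therefore
$$\mathbf M(V')\le C\,\mathbf M(V)+C\,\mathbf M\big((\Phi_a^*\otimes\Phi_a^*)(d)\big)^{1/2},$$
which tends to zero by Lemma 3.4. In view of (3.9), this proves the main result.

**Theorem 3.5.** *Consider a sequence of models and allocations satisfying (H0), and either (H1) or (H2). The sampling per mode algorithm and the independent standard Gaussian variables $(g_a)$ can be defined on a common probability space so that*
$$\mathbb E\Big[\Big(\frac{\Gamma_n(1)}{p}-\mathbb E_Y\exp\sum_a1_{\{Y\text{ visits }a\}}\Big(\sqrt{\frac{v_a}{N_a}}\,g_a-\frac{v_a}{2N_a}\Big)\Big)^2\Big]=o(s^2).$$

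### 3.4 Central limit theorem

We keep the same assumptions and study $\mathcal Z$. Let $g$ be a standard Gaussian variable with $\sigma g=\sum_a\pi(a)\sqrt{\beta_a}\,g_a$. Let $F$ be given by (3.3), with the variables $\omega_a$ of Section 3.3. Then $\mathcal Z=\gamma_0(F)/p$, and (3.4) gives
$$\mathcal Z-1-\sigma g=\sum_a\pi(a)\big(\omega_a-\sqrt{\beta_a}g_a\big)+\frac1p\sum_a\omega_a\,(\gamma|_aK)(F-h).$$
Each sum has orthogonal terms. The first has second moment at most $Cs^2/m_{\inf}\le C\kappa s^2$. By Lemma 3.2 and (2.2), the second has second moment at most $Cp^{-2}\sum_a\|\gamma|_aK\|^2/m_a\le C\kappa s^2$. Hence
$$\mathbb E(\mathcal Z-1-\sigma g)^2\le C\kappa s^2.\tag{3.10}$$

To go further, apply Lemma 3.2 to the polymer in which each $\beta_a$ is replaced by $\lambda\beta_a$. For every fixed $\lambda>0$, this gives
$$\mathbb Ee^{\lambda A}-1\le C_\lambda s^2.\tag{3.11}$$
Let $\mathcal Z=1+\sum_{r\ge1}\mathcal Z_r$ be the Wiener chaos expansion. The expansion of a Gaussian exponential shows that $\mathcal Z_1=\sigma g$ and $\mathbb E\mathcal Z_r^2=\mathbb EA^r/r!$. Hypercontractivity [10, Chapter 5] states that $\|\mathcal Z_r\|_{L^4}\le3^{r/2}\|\mathcal Z_r\|_{L^2}$. By (3.11) with $\lambda=12$, this is at most $C2^{-r}s$. Hence
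$$\|\mathcal Z-1\|_{L^4}\le Cs.\tag{3.12}$$

**Theorem 3.6.** *Assume (H0), and either (H1) or (H2).*

*(i) Under (H1), $\ \mathbb E(Z-1-\sigma g)^2=o(s^2)$.*

*Assume in addition that $\liminf\sigma/s>0$. Then, under either (H1) or (H2):*

*(ii) $(Z-1)/\sigma$ converges in law to $\mathcal N(0,1)$ if and only if $\mathbb EA^2/\mathbb EA\to0$.*

*(iii) If $\sigma^2\to\tau\in(0,\infty)$, then $Z$ converges in law to $\exp(\sqrt\tau\,g-\tau/2)$ if and only if $\operatorname{var}A\to0$.*

*Proof.* Assertion (i) follows from Theorem 3.5 and (3.10). For the other two, Theorem 3.5 allows us to replace $Z$ by $\mathcal Z$.

(ii) By the Cauchy–Schwarz inequality,
$$\mathbb E(\mathcal Z-1-\sigma g)^2=\mathbb E(e^A-1-A)\le\mathbb E[A^2e^A]\le(\mathbb EA^2)^{1/2}(\mathbb Ee^{4A}-1)^{1/2}.$$
If $\mathbb EA^2=o(\sigma^2)$, this is $o(\sigma^2)$ by (3.11). Conversely, convergence in law and (3.12) imply $\operatorname{var}\mathcal Z/\sigma^2\to1$. Since $\operatorname{var}\mathcal Z=\mathbb Ee^A-1\ge\sigma^2+\mathbb EA^2/2$, we get $\mathbb EA^2=o(\sigma^2)$.

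(iii) By Jensen's inequality,
$$\mathbb E\big[\mathcal Ze^{\sigma g-\sigma^2/2}\big]=\mathbb E\exp\big(\mathbb E[A\mid Y]\big)\ge e^{\sigma^2}.$$
Therefore $\mathbb E(\mathcal Z-e^{\sigma g-\sigma^2/2})^2\le\mathbb Ee^A-e^{\sigma^2}$. If $\operatorname{var}A\to0$, this tends to zero, because (3.11) makes $e^A$ uniformly integrable. Conversely, convergence in law and (3.12) imply $\mathbb Ee^A\to e^\tau$. Taylor's formula at $\sigma^2$, with $A\ge0$, gives $\operatorname{var}A\le2(\mathbb Ee^A-e^{\sigma^2})\to0$. ∎

**Remark 3.7.** Theorem 3.6(i) contains [12, Theorem 3.7]. For a fixed model, (H0) holds with $H=1$, and then $c_a=1$. If each $N_a$ is a fixed proportion of $N$, both $\kappa$ and $s^2$ are $O(1/N)$. Thus $\sqrt N(\Gamma_n(1)-p)$ converges, even in the quadratic Wasserstein distance, to the centered Gaussian law with variance
$$Np^2\sigma^2=\sum_a\frac N{N_a}\,\gamma(a)^2\operatorname{var}(h,\eta_a).$$
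These are the terms $q\ge1$ of the variance $W_n$ in [12]. Its term $q=0$ arises when the initial sample is resampled before the first mutation. That convention is covered by inserting a level on which $K$ is the identity.

**Remark 3.8.** If (H0) and (H2b) hold, then $\kappa(I)\le C|I|/m_{\inf}$ and $s^2\ge n/(M\max_am_a)$. Suppose also that $M$ is bounded, $n\to\infty$, and all the $m_a$ are of order $n$. Then (H2) holds, however slow the switching may be. This is the scaling of [3].

For $M=1$ the overlap is deterministic and $\mathcal Z$ is exactly lognormal. This does not replace the theorem of [3]: we allow killing, but we use a one-step minorization in place of geometric mixing.

Finally, the non-degeneracy condition $\liminf\sigma/s>0$ holds whenever the ratios $v_a/c_a$ are bounded away from zero.

### 3.5 Modes on a cycle

Let $X$ be a standard real Brownian motion started at 0, and let $D_k=[k,\infty)$. Let $\theta$ be a rate one symmetric nearest neighbor walk on $\mathbb Z/M\mathbb Z$, started at 0. Let $T$ be exponential with rate $1/2$. These three objects are independent. We use $N$ particles in every cell.

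Since $\mathbb Ee^{-\lambda T_1}=e^{-\sqrt{2\lambda}}$, we have $h=e^{k-n}$ on $S_k$. With $H=h$, conditions (H0) and (H2b) hold, $v_a=v:=e-1$, and $m_a=N/e$. The mode of $Y$ is the projection of an aperiodic random walk on $\mathbb Z$. Its steps are centered, have variance 1, and have characteristic function
$$\phi(u)=\exp\big(1-\sqrt{3-2\cos u}\big).$$

Two copies with a common start are in the same mode after $r$ steps with probability
$$u_r=\frac1M\sum_{l=0}^{M-1}\phi(2\pi l/M)^{2r}.$$
This sequence is nonincreasing. On $[-\pi,\pi]$, the function $-\log\phi(u)$ lies between two positive multiples of $u^2$. Hence
$$u_r\asymp\frac1M+\frac1{\sqrt{r+1}},\qquad 0\le u_r-\frac1M\le\frac C{\sqrt{r+1}} .$$
Since $\sigma^2=(v/N)\sum_{r<n}u_r$ and $s^2=\kappa=(e/v)\sigma^2$, we obtain
$$\sigma^2\asymp s^2=\kappa\asymp\frac{n/M+\sqrt n}N,\qquad \kappa(I)\le C\,\frac{|I|/M+\sqrt{|I|}}N .\tag{3.13}$$

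We shall use the following result of Caravenna, Sun and Zygouras [4, Theorem 3.8], which extends [1]. Take an aperiodic centered walk on $\mathbb Z$ with variance 1, in an i.i.d. standard Gaussian environment. Its free partition function of length $n$ at inverse temperature $\sqrt\tau\,n^{-1/4}$, normalized to have mean 1, converges in law to
$$\mathbf Z_\tau=1+\sum_{r\ge1}\tau^{r/2}\int_{0<t_1<\dots<t_r<1}\int_{\mathbb R^r}\prod_{i=1}^r\mathsf p_{t_i-t_{i-1}}(x_i-x_{i-1})\,\mathsf W(dt_i\,dx_i).$$
Here $\mathsf p$ is the standard heat kernel, $\mathsf W$ is a space-time white noise, and $t_0=x_0=0$. The variable $\mathbf Z_\tau$ is the total mass at time 1 of the solution of the stochastic heat equation
$$\partial_tw=\tfrac12\partial_x^2w+\sqrt\tau\,w\,\dot{\mathsf W},\qquad w(0,\cdot)=\delta_0 .$$

**Corollary 3.9.** *In this example, let $n\to\infty$, with $M$ and $N$ depending on $n$, and let $0<\tau<\infty$.*

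*(i) $(Z-1)/\sigma$ converges in law to $\mathcal N(0,1)$ if and only if $N/(n/M+\sqrt n)\to\infty$.*

*(ii) If $M=o(\sqrt n)$ and $vn/(MN)\to\tau$, then $Z$ converges in law to $\exp(\sqrt\tau\,g-\tau/2)$.*

*(iii) If $M/\sqrt n\to\infty$, $\log M=o(\sqrt n)$ and $v\sqrt n/N\to\tau$, then $Z$ converges in law to $\mathbf Z_\tau$.*

*Proof.* (i) By (3.13) the condition is (H1), so it is sufficient by Theorem 3.6(i). If it fails, $\sigma$ is bounded away from zero along a subsequence. The bound $(Z-1)/\sigma\ge-1/\sigma$ then excludes the limit $\mathcal N(0,1)$.

In cases (ii) and (iii), $s$ is of order 1 and $\log(2nM)=o(N)$. Intervals of length at most $\lceil n/J\rceil$ satisfy $\kappa(I)\le C/\sqrt J$ for large $n$. Thus (H2) holds.

(ii) Put $\beta=v/N$. The bounds on $u_r$ give $\sigma^2\to\tau$ and
$$\mathbb EA^2=\beta\sigma^2+2\beta^2\sum_{0\le k<l<n}u_ku_{l-k}\to\tau^2 .$$
Theorem 3.6(iii) applies.

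(iii) By Theorem 3.5 it suffices to treat $\mathcal Z$. Its factor at level 0 tends to 1. Compare the remaining factor with the polymer on $\mathbb Z$, using the same Gaussian variables at the sites $|j|<M/2$. Their $L^1$ distance is at most twice the probability that the walk leaves this range within $n$ steps. This tends to zero by Kolmogorov's inequality.

It remains to replace the inverse temperature $b=\sqrt{v/N}$ by the equivalent value $b'=\sqrt\tau\,(n-1)^{-1/4}$. The squared $L^2$ error is
$$\mathbb E\big[e^{b^2\ell}-2e^{bb'\ell}+e^{b'^2\ell}\big],$$
where $\ell$ counts the meetings of two walks on $\mathbb Z$. This count is at most the number of meetings on the cycle. By (3.11), $\ell/\sqrt n$ has bounded exponential moments of every order, so the error tends to zero. The quoted theorem concludes the proof. ∎

## 4 Conclusion

Under (H0) and either (H1) or (H2), the sampling per mode estimate is described by a Gaussian directed polymer, up to an error $o(s)$ in $L^2$. The motion within a mode enters only through the numbers $v_a$ and the law of the conditioned sequence of modes. The CLT of [12] corresponds to the first Wiener chaos of this polymer. When the variance is non-degenerate, the first two moments of the overlap determine exactly whether that CLT, or its lognormal counterpart, remains valid.

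We have not obtained a rate in Theorem 3.5, and we do not claim that its assumptions are necessary. The allocations are deterministic, and the effective numbers of particles tend to infinity. Adaptive allocations, and systems with very many modes but boundedly many particles in each, would require other arguments.
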